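# Similarity Functions Are Universal for Learning via Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can be gained by replacing the $L_1$-regularized learning rule of Balcan, Blum and Srebro (2008) with a general convex program. We allow any linear or semidefinite program whose feasible region depends arbitrarily on the unlabeled sample, and we measure its need for labels by its Rademacher complexity. We prove that in distribution-specific learning the gain is at most polynomial. Over a sufficiently unconcentrated distribution, programs with the usual $\sqrt{d/m}$ rate can be replaced by an $(\epsilon,\gamma,\tau)$-good similarity function. At constant margin and accuracy, this function needs polynomially many unlabeled examples and about $d^{2+\eta}$ labels, for any fixed $\eta>0$. The exponent 2 cannot be lowered.

Two consequences follow. First, semidefinite programs of polynomial size and polynomial sample complexity learn exactly the classes that have a kernel of inverse-polynomial margin. Second, SQ-dimension lower bounds extend from kernels to all such programs, giving $2^{\Omega(n)}$ for parities and $n^{\Omega(\log n)}$ for decision trees. We also show that a polynomial rate of convergence is needed: without it, semidefinite programs can be superpolynomially stronger than similarity functions.

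## 1 Introduction

Many learning algorithms follow one recipe: choose a convex set of predictors, minimize a convex loss over it, and control overfitting through the Rademacher complexity of the set. Support Vector Machines use an ellipsoid, which the kernel trick describes compactly on any sample. Other methods use polytopes, matrix norms or sum-of-squares relaxations. The limits of ellipsoids are well understood, but much less is known about the limits of the recipe.

Building on Balcan and Blum (2006), Balcan, Blum and Srebro (2008) introduced $(\epsilon,\gamma,\tau)$-good similarity functions, whose learning rule uses an $L_1$ ball. They showed that over an unconcentrated distribution, every class of $N$ functions can be learned in this way from $O(\log N)$ labels. If the functions are uncorrelated, every kernel has margin $O(1/\sqrt N)$. Their linear program has about $N$ variables in this case, however, and they closed by asking for broader notions of goodness. One might hope that a better convex set, with a compact description adapted to the sample, would reach classes that neither kernels nor similarity functions learn efficiently.

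In this work we show that no linear or semidefinite program with a polynomial Rademacher guarantee does so. We place no restriction on how the program is obtained from the unlabeled data. There are three parts to the answer.

First, good similarity functions are universal. For every program of size $r$ on $m$ points we find one dictionary of bounded functions whose $L_1$ ball matches the training loss of the program, for all targets and all convex Lipschitz losses at once. When the Rademacher complexity is $m^{-\Omega(1)}$, the dictionary has size $\mathrm{poly}(r,m)$. It yields a similarity function whose labeled sample complexity is roughly the square of the program's and depends only logarithmically on $r$.

Second, if we ask only for polynomial bounds, then kernels are universal as well. A suitable kernel can be sampled by solving the program on unlabeled data with random labels. In particular, the lower bound of Balcan et al. (2008) for classes of large SQ-dimension holds for all of these programs.

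Third, the losses are needed. Max-norm regularization is quadratically better in labeled sample complexity than every similarity function with inverse-polynomial $\tau$. Programs that converge more slowly than any power of $m$ can be superpolynomially smaller than any similarity-based program.

The closest earlier results in learning theory are those of Feldman, Perkins and Vempala (2015) and Feldman, Guzmán and Vempala (2017). They rule out relaxations that map each example to a convex function on a fixed body, by solving such relaxations with statistical queries. Our feasible regions may depend on the whole sample, and Theorem 15 shows that such programs can beat statistical query bounds. Kamath et al. (2020) give general lower bounds for linear and kernel methods, and explicitly set aside other regularizers.

Our proof draws on the theory of extended formulations. Lee, Raghavendra and Steurer (2015) introduced the strategy of approximating a positive semidefinite factor by a low-degree square. Brown-Cohen and Raghavendra (2019) combined linear formulations with the low-degree truncation of Barak et al. (2016). Exponential semidefinite lower bounds are now known for matching (OpenAI, 2026), for constraint satisfaction (Kothari & Lin, 2026), and through bounded independence (arXiv:2612.35578). The general idea of smoothing a factor and seeking a square root with decaying Fourier coefficients belongs to this line of work, which bounds the formulation size of particular optimization problems. We need a version in which a small polynomial loss in value buys a certificate of *constant* degree, and we prove it from scratch. To pass from certificates to a dictionary, we combine the maximal-family argument of Blum et al. (1994) with the moment calculation by which Brennan et al. (2021) relate low-degree tests to statistical queries. To our knowledge, no simulation of general semidefinite programs by similarity functions or kernels was previously known.

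**Structure of this paper:** Section 2 gives background and Section 3 defines good convex programs. In Section 4 we construct low-degree certificates, and in Section 5 we use them to prove the simulation theorem. Section 6 contains the lower bound and the two separations. Section 7 treats kernels.

## 2 Background and Notation

Let $D$ be a distribution over an instance space $X$, and let targets be functions $f:X\to\{-1,1\}$. We take $X$ to be finite to avoid questions of measurability. None of our bounds depends on $|X|$. We write $\langle u,v\rangle=\mathbf E_{x\sim D}[u(x)v(x)]$ and $[a]_+=\max(a,0)$. The distribution is *$\alpha$-unconcentrated* if no point has mass above $\alpha$. We use two definitions from Balcan et al. (2008).

**Definition 1** *A kernel with feature map $\phi$, $\|\phi(x)\|\le1$, is **$(\epsilon,\gamma)$-good in hinge loss** for $f$ if some $\beta$ with $\|\beta\|\le 1$ satisfies $\mathbf E_x[1-f(x)\,\beta\cdot\phi(x)/\gamma]_+\le\epsilon$.*

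**Definition 2** *A similarity function $K:X\times X\to[-1,1]$ is **$(\epsilon,\gamma,\tau)$-good in hinge loss** for $f$ if there is a random indicator $R(x')$ of reasonable points, with $\Pr[R(x')]\ge\tau$, such that $g(x)=\mathbf E_{x'}[f(x')K(x,x')\mid R(x')]$ satisfies $\mathbf E_x[1-f(x)g(x)/\gamma]_+\le\epsilon$.*

Such a similarity function can be used to reach error $\epsilon+\epsilon_1$ from

$$d_u=\tilde O\!\left(\frac1{\tau\gamma^2\epsilon_1^2}\right)\text{ unlabeled and }\ \tilde O\!\left(\frac{\log d_u}{\gamma^2\epsilon_1^2}\right)\text{ labeled examples}\tag{2.1}$$

(Balcan et al., 2008, Corollary 12).

We also use Fourier analysis on $\{-1,1\}^m$ (O'Donnell, 2014). A scalar or matrix valued function has an expansion $F(z)=\sum_{T\subseteq[m]}\hat F(T)z_T$, where $z_T=\prod_{i\in T}z_i$. We write $F^{=j}$, $F^{\le j}$ and $F^{>j}$ for its parts of the indicated degrees. The noise operator $U_\rho$ multiplies $\hat F(T)$ by $\rho^{|T|}$. The symbol $\sigma$ denotes a uniform sign vector, $|\cdot|$ is the Frobenius norm, and $\|F\|_p=(\mathbf E|F(\sigma)|^p)^{1/p}$.

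Bonami's inequality states that if $F$ has degree at most $j$ and $p\ge2$, then

$$\|F\|_p\le(p-1)^{j/2}\|F\|_2.\tag{2.2}$$

The matrix case follows from the scalar case by the triangle inequality in $L_{p/2}$. The Poincaré inequality gives $\mathrm{Var}(F)\le1/m$ whenever flipping one coordinate changes the real function $F$ by at most $2/m$.

Finally, for $1<p\le2$ the function $\operatorname{tr}Y^p$ is convex on positive semidefinite matrices, with gradient $pY^{p-1}$, and $Y\mapsto Y^{p-1}$ is operator monotone (Bhatia, 1997).

## 3 A Notion of Good Convex Programs

We describe a learning rule by the set of score vectors that it allows on a sample. A set has *size $r$* if it equals $\{\pi(Y):Y\in\mathcal L,\ Y\succeq0\}$, where $\mathcal L$ is an affine space of symmetric matrices of order at most $r$ and $\pi$ is an affine map. Linear programs with $r$ inequalities correspond to diagonal matrices.

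**Definition 3 (Program)** *A **program of size $r$ on $m$ points** assigns to each unlabeled sample $S=(x_1,\dots,x_m)$ a nonempty set $B_S\subseteq[-1,1]^m$ of size $r$. Its support function and Rademacher complexity are*

$$h_S(z)=\sup_{y\in B_S}\frac{z\cdot y}m,\qquad \mathcal R=\mathbf E_{S\sim D^m}\mathbf E_\sigma[h_S(\sigma)].$$

The assignment need not be efficiently computable. It may depend on $D$, on the concept class, and on an independent finite random seed, such as further unlabeled examples. Expectations over $S$ include the seed.

**Definition 4 (Main, Hinge Loss)** *For $0<\gamma\le 1$, a program is **$(\epsilon,\gamma)$-good** for $f$ if*

$$\mathbf E_S\Big[\inf_{y\in B_S}\frac1m\sum_i[1-f(x_i)y_i/\gamma]_+\Big]\le\epsilon.$$

*Its **estimation term** is $\kappa=(\mathcal R+m^{-1/2})/\gamma$.*

When $B_S$ is the restriction to $S$ of a fixed class of predictors, the standard guarantee for hinge-loss minimization is error $\epsilon+O(\kappa)$ (Bartlett & Mendelson, 2002). For $\gamma=1$, the quantity $\mathcal R$ is exactly the amount by which the program overfits labels that are pure noise.

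The unit ball of a kernel gives a program of size $m+1$ with $\mathcal R\le m^{-1/2}$. The rule of Balcan et al. (2008) with $d_u$ landmarks gives one of size $O(d_u)$ with $\mathcal R=O(\sqrt{\log(2d_u)/m})$. The definition also covers max-norm and trace-norm balls with bounded scores, Lipschitz and monotonicity constraints, and arbitrary semidefinite relaxations of a concept class.

Our bounds have a trade-off parameter $\lambda$. In the simulation results we assume $m\ge100$ and $2\le\lambda\le m$, and we set

$$\rho=\frac1{700\lambda\ln m},\qquad \theta=\frac{\mathcal R+m^{-1/2}}{\rho},\qquad t=\lceil4\log_\lambda(rm)\rceil,\qquad M=(rm)^{20\log_\lambda m}.\tag{3.1}$$

Let $\mathcal T$ be the family of nonempty subsets of $[m]$ with at most $4t$ elements. Since $t\le5\log_\lambda(rm)$, we have $|\mathcal T|\le m^{4t}\le M$.

We will simulate the program with $2M$ features and an additional hinge loss of $\theta/\gamma=700\lambda\kappa\ln m$. If $\kappa\le m^{-c}$, then the choice $\lambda=m^{c/2}$ makes this loss tend to zero while $M=(rm)^{40/c}$.

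## 4 Small Programs Have Low-Degree Certificates

In this section we fix one set $B\subseteq[-1,1]^m$ of size $r$, with support function $h$. We will bound $\rho h$ at *every* point by a low-degree polynomial whose mean is essentially that of $h$.

The starting point is the factorization theorem for semidefinite lifts (Gouveia et al., 2013), rescaled in the manner of Briët et al. (2015). Appendix A gives a proof.

**Lemma 5** *There are $r\times r$ matrices $0\preceq A(z)\preceq I$ for $z\in\{-1,1\}^m$, and $Y_y\succeq0$ with $\operatorname{tr}Y_y\le2r$ for $y\in B$, such that*

$$h(z)-z\cdot y/m=\operatorname{tr}(A(z)Y_y).\tag{4.1}$$

We would like to truncate (4.1) to low degree in $z$, but truncation does not preserve positivity. We show that it nearly does so once noise has been applied. We begin with a single coordinate.

**Lemma 6** *Let $1<p\le2$, $b\ge1$ and $0<\rho\le(p-1)/(pb^p)$. Given $A_+,A_-\succeq0$, let $\bar A$ be their average and put $F_\pm=(1-\rho)\bar A+\rho A_\pm$. Let $J(z)$ be the block row $[\,I\ \ \ zb^{-1/2}I\,]$. There is a matrix $\Gamma\succeq0$ with*

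$$J(\pm1)\,\Gamma\,J(\pm1)^\top=F_\pm\qquad\text{and}\qquad\operatorname{tr}\Gamma^p\le\tfrac12(\operatorname{tr}A_+^p+\operatorname{tr}A_-^p).$$

**Proof:** Let $G_0=(\sqrt{F_+}+\sqrt{F_-})/2$ and $G_1=(\sqrt{F_+}-\sqrt{F_-})/2$. Let $Z$ consist of $G_0$ stacked above $\sqrt b\,G_1$, and put $\Gamma=ZZ^\top$. Then $J(\pm1)Z=\sqrt{F_\pm}$, which gives the first claim.

Since $G_0^2+G_1^2=\bar A$, we have $Z^\top Z=\bar A+(b-1)G_1^2\preceq b\bar A$. This matrix has the same nonzero eigenvalues as $\Gamma$. Convexity and then operator monotonicity give

$$\operatorname{tr}\Gamma^p-\operatorname{tr}\bar A^p\le p(b-1)\operatorname{tr}\big((Z^\top Z)^{p-1}G_1^2\big)\le pb^p\operatorname{tr}(\bar A^{p-1}G_1^2).\tag{4.2}$$

To bound the right side, we use the following inequality for $u,w\ge0$:

$$u^p-w^p-pw^{p-1}(u-w)\ge(p-1)w^{p-1}(\sqrt u-\sqrt w)^2.$$

It is clear for $w=0$. Otherwise we scale to $w=1$ and $u=s^2$. The difference of the two sides is then $s\,(s^{2p-1}-1-(2p-1)(s-1))$, which is nonnegative by Bernoulli's inequality.

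Apply this inequality to an eigenvalue $u$ of $F_\pm$ and an eigenvalue $w$ of $\bar A$. Multiply by the squared inner product of the corresponding eigenvectors and sum over all pairs. The result is

$$\operatorname{tr}F_\pm^p-\operatorname{tr}\bar A^p-p\operatorname{tr}\big(\bar A^{p-1}(F_\pm-\bar A)\big)\ge(p-1)\operatorname{tr}\Big(\bar A^{p-1}\big(\sqrt{F_\pm}-\sqrt{\bar A}\big)^2\Big).$$

Now average over the two signs. The linear term cancels, and the squares on the right average to $(G_0-\sqrt{\bar A})^2+G_1^2\succeq G_1^2$. By convexity, $\operatorname{tr}F_\pm^p\le(1-\rho)\operatorname{tr}\bar A^p+\rho\operatorname{tr}A_\pm^p$. Therefore

$$(p-1)\operatorname{tr}(\bar A^{p-1}G_1^2)\le\rho\Big(\tfrac12(\operatorname{tr}A_+^p+\operatorname{tr}A_-^p)-\operatorname{tr}\bar A^p\Big).$$

Substituting into (4.2) proves the second claim. ■

Lemma 6 does not depend on the order of the matrices, so we can apply it to one coordinate after another. From now on, $\rho$ and $t$ are as in (3.1).

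**Lemma 7** *Let $A$ be an $r\times r$ matrix function on $\{-1,1\}^m$ with $0\preceq A\preceq I$, and let $P=(U_\rho A)^{\le2t}$. There is a matrix polynomial $G_*$ of degree at most $t$ such that $Q=G_*G_*^\top$ satisfies $\|P-Q\|_4\le1/(10rm)$.*

**Proof:** Take $p=1+1/\ln m$ and $b=27e\lambda$. Since $b\le m^2$, we have $b^{p-1}\le e^2$. Hence $pb^p\le1.22\cdot27e^3\lambda<700\lambda$, and Lemma 6 applies.

Keep $p,b,\rho$ fixed. We claim that every positive semidefinite matrix function $A$, of any order and any number $n$ of variables, has a factorization $U_\rho A=GG^\top$ with

$$\operatorname{tr}\Gamma_G^p\le\mathbf E\operatorname{tr}A^p,\qquad\text{where }\Gamma_G=\Big(b^{(|T|+|T'|)/2}\,\hat G(T)\hat G(T')^\top\Big)_{T,T'\subseteq[n]}.\tag{4.3}$$

Here $G$ may be rectangular. For $n=0$, take $G=\sqrt A$.

For $n>0$ and each $z'\in\{-1,1\}^{n-1}$, apply Lemma 6 to the pair $A(z',\pm1)$ and call the resulting matrix $A'(z')$. Then $\mathbf E\operatorname{tr}(A')^p\le\mathbf E\operatorname{tr}A^p$. Let $G'$ be the factor for $A'$ given by induction, and put $G(z',z_n)=J(z_n)G'(z')$. By linearity,

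$$GG^\top=J(z_n)(U_\rho A')J(z_n)^\top=U_\rho A.$$

For $T\subseteq[n-1]$, the upper and lower halves of $\hat G'(T)$ are $\hat G(T)$ and $\sqrt b\,\hat G(T\cup\{n\})$. Thus $\Gamma_G$ equals $\Gamma_{G'}$ up to a permutation of indices. This proves the claim.

Apply the claim to the given $A$, for which $\mathbf E\operatorname{tr}A^p\le r$. The sets of size $j$ index a principal submatrix of $\Gamma_G$ with order at most $rm^j$ and trace $b^j\|G^{=j}\|_2^2$. By Hölder's inequality,

$$b^j\|G^{=j}\|_2^2\le(rm^j)^{1-1/p}\,r^{1/p}\le re^j.$$

By (2.2), $\|G^{=j}\|_4\le\sqrt r\,(9\lambda)^{-j/2}$. Put $G_*=G^{\le t}$. Summing geometric series gives

$$\|G\|_4\le2\sqrt r,\qquad\|G_*\|_4\le2\sqrt r,\qquad\|G^{>t}\|_4\le\sqrt r\,(9\lambda)^{-t/2}.$$

Since $U_\rho A-Q=G^{>t}G^\top+G_*(G^{>t})^\top$, it follows that $\|U_\rho A-Q\|_2\le4r(9\lambda)^{-t/2}$. Finally, $P-Q$ is the part of $U_\rho A-Q$ of degree at most $2t$. A second use of (2.2) gives

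$$\|P-Q\|_4\le3^t\cdot4r(9\lambda)^{-t/2}=4r\lambda^{-t/2}\le\frac4{rm^2}\le\frac1{10rm}.\qquad■$$

**Theorem 8** *There is a multilinear polynomial $q$ of degree at most $4t$ such that $q\ge\rho h$ on $[-1,1]^m$ and*

$$\mathbf E[q(\sigma)]\le\mathbf E[h(\sigma)]+\frac2m,\qquad\Big(\sum_{T\ne\emptyset}\hat q(T)^2\Big)^{1/2}\le\frac1{100\sqrt m}.$$

**Proof:** Take $A$ from Lemma 5 and $P,Q$ from Lemma 7. For fixed $y$, apply $U_\rho$ to (4.1) and truncate at degree $2t$. Since $Q(z)\succeq0$ and $|Y_y|\le2r$, every $z\in\{-1,1\}^m$ satisfies

$$(U_\rho h)^{\le2t}(z)-\rho\,\frac{z\cdot y}m=\operatorname{tr}(P(z)Y_y)\ge-2r|P(z)-Q(z)|.\tag{4.4}$$

Let $q$ be the multilinear polynomial that agrees on $\{-1,1\}^m$ with

$$(U_\rho h)^{\le2t}+\frac1m+mr^2|P-Q|^2.\tag{4.5}$$

Using $2ra\le1/m+mr^2a^2$ and taking the supremum over $y$ in (4.4), we get $q\ge\rho h$ at the vertices. For $z\in[-1,1]^m$, let $\xi$ have independent sign coordinates with mean $z$. Then $q(z)=\mathbf Eq(\xi)\ge\rho\,\mathbf Eh(\xi)\ge\rho h(z)$, because $h$ is convex.

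By Lemma 7, the last term of (4.5) has $L_2$ norm at most $1/(100m)$. This gives the bound on the mean. Since $\mathrm{Var}(h)\le1/m$, the standard deviation of $q$ is at most $\rho/\sqrt m+1/(100m)\le1/(100\sqrt m)$. ■

## 5 Good Programs Yield Good Similarity Functions

Theorem 8 gives an unrelated polynomial $q_S$ for each sample. We now obtain from these a single set of features on $X$. For $v:X\to[-1,1]$, write $v(S)=(v(x_1),\dots,v(x_m))$ and

$$W(v)=\mathbf E_S[h_S(v(S))].$$

The next lemma shows that it is enough to bound $W$.

**Lemma 9** *Let $\mathcal F\subseteq\mathbb R^X$ be compact and convex, and suppose that $W(v)\le\theta+\max_{g\in\mathcal F}\langle v,g\rangle$ for all $v:X\to[-1,1]$. Then for every loss $\psi(x,s)$ that is convex and $L$-Lipschitz in $s\in\mathbb R$,*

$$\min_{g\in\mathcal F}\mathbf E_x[\psi(x,g(x))]\le\mathbf E_S\Big[\inf_{y\in B_S}\frac1m\sum_i\psi(x_i,y_i)\Big]+L\theta.\tag{5.1}$$

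**Proof:** Let $g^*$ attain the minimum. By first-order optimality there is a function $v:X\to[-1,1]$ such that $\langle v,g^*\rangle=\max_{g\in\mathcal F}\langle v,g\rangle$ and, on the support of $D$, the number $-Lv(x)$ is a subgradient of $\psi(x,\cdot)$ at $g^*(x)$. Hence

$$\psi(x_i,y_i)\ge\psi(x_i,g^*(x_i))-Lv(x_i)(y_i-g^*(x_i)).$$

Average over $i$, take the infimum over $y$, and take the expectation over $S$. The right side becomes $\mathbf E_x[\psi(x,g^*(x))]-L(W(v)-\langle v,g^*\rangle)$, and $W(v)-\langle v,g^*\rangle\le\theta$. ■

We can now prove our main result.

**Theorem 10 (Main)** *For every distribution $D$ and every program of size $r$ on $m$ points, there is a set $H$ of at most $2M$ functions $X\to[-1,1]$ such that $\mathcal F=\theta m\cdot\mathrm{conv}(H)$ satisfies (5.1) for all convex Lipschitz losses.*

**Proof:** Call $v:X\to[-1,1]$ *heavy* if $W(v)\ge\theta$. Choose heavy functions $v_1,v_2,\dots$ for as long as possible, subject to $|\langle v_a,v_{a'}\rangle|\le1/m$ for all $a\ne a'$. We claim that fewer than $n=|\mathcal T|$ functions are chosen.

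Suppose that $v_1,\dots,v_n$ have been chosen, and put

$$\mu_S(T)=\frac1n\sum_a\prod_{i\in T}v_a(x_i).$$

The sample points are independent, so

$$\mathbf E_S[\mu_S(T)^2]=\frac1{n^2}\sum_{a,a'}\langle v_a,v_{a'}\rangle^{|T|}\le\frac1n+m^{-|T|}.$$

The sum of these bounds over $T\in\mathcal T$ is at most $1+((1+1/m)^m-1)\le e$. Let $q_S$ be the polynomial that Theorem 8 gives for $B_S$. By Cauchy–Schwarz,

$$\begin{aligned}\rho\theta\le\frac1n\sum_a\mathbf E_S[q_S(v_a(S))]&=\mathbf E_S[\hat q_S(\emptyset)]+\mathbf E_S\sum_{T\in\mathcal T}\hat q_S(T)\mu_S(T)\\&\le\mathcal R+\frac2m+\frac{\sqrt e}{100\sqrt m}<\mathcal R+\frac1{\sqrt m}=\rho\theta.\end{aligned}$$

This contradiction proves the claim.

Let $H$ consist of the zero function, the chosen functions and their negatives. Then $|H|\le2M$. Given any $v:X\to[-1,1]$, put $s=\max\{1,\ m\max_{u\in H}\langle v,u\rangle\}$. The function $v/s$ has correlation at most $1/m$ in absolute value with every chosen function. Since the sequence cannot be extended, $v/s$ is not heavy. Therefore

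$$W(v)=s\,W(v/s)\le s\theta\le\theta+\theta m\max_{u\in H}\langle v,u\rangle,$$

and Lemma 9 applies. ■

To obtain a similarity function we let the landmarks index the dictionary, as in Theorem 14 of Balcan et al. (2008). As in that theorem, the distribution must be unconcentrated.

**Theorem 11** *Suppose that a program is $(\epsilon,\gamma)$-good for every $f\in C$, and that $D$ is $\alpha$-unconcentrated with $\alpha\le1/(32M\ln(4M|C|))$. Then there is one similarity function that is*

$$\Big(\epsilon+\frac\theta\gamma,\ \ \frac{\gamma}{\theta m},\ \ \frac1{8M}\Big)\text{-good in hinge loss for every }f\in C.$$

**Proof:** Apply Theorem 10 with $\psi(x,s)=[1-f(x)s/\gamma]_+$ and $L=1/\gamma$. For each $f\in C$ we obtain a convex combination $g_f=\sum_{u\in H}w_{f,u}\,u$ such that

$$\mathbf E_x[1-f(x)g_f(x)\,\theta m/\gamma]_+\le\epsilon+\theta/\gamma.\tag{5.2}$$

Assign to each $x'\in X$ an independent uniform pair $(u_{x'},s_{x'})\in H\times\{-1,1\}$, and define $K(x,x')=s_{x'}u_{x'}(x)$. The set

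$$X_{f,u}=\{x':u_{x'}=u,\ s_{x'}=f(x')\}$$

has expected mass $1/(2|H|)$. By the Chernoff bound, its mass is below $1/(4|H|)$ with probability at most $\exp(-1/(16|H|\alpha))\le1/(2|H||C|)$. Fix an assignment for which all these sets have mass at least $1/(4|H|)$.

For the target $f$, declare a point of $X_{f,u}$ reasonable with probability $w_{f,u}/(4|H|\,D(X_{f,u}))\le1$, and declare no other point reasonable. Then $\Pr[R(x')]=1/(4|H|)\ge1/(8M)$, and $\mathbf E[f(x')K(x,x')\mid R(x')]=g_f(x)$. ■

For programs with the usual rate of convergence, the parameters are as follows.

**Corollary 12** *Let $d\ge1$ and $\epsilon_1,\eta\in(0,1]$. Suppose that for every $m$ there is a program of size $r(m)$ with $\mathcal R\le\sqrt{d/m}$ that is $(\epsilon,\gamma)$-good for all $f\in C$. Let $m_0=d/(\gamma\epsilon_1)^2$ be its labeled sample bound. Then for some $m=O_\eta(m_0^{1+\eta})$, provided $D$ is as unconcentrated as Theorem 11 requires, one similarity function is $(\epsilon+\epsilon_1,\gamma',\tau)$-good in hinge loss for all $f\in C$, with*

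$$\gamma'\ge\frac1{\epsilon_1m},\qquad\tau=\tfrac18\,(m\,r(m))^{-100/\eta}.$$

*It learns $C$ to error $\epsilon+2\epsilon_1$ from $\tilde O_\eta(m_0^{2+2\eta}\log(2r(m)))$ labeled and $(m\,r(m))^{O(1/\eta)}$ unlabeled examples.*

**Proof:** Take $\lambda=m^{\eta/5}$. Then

$$\theta/\gamma\le1400\,\epsilon_1\,m^{\eta/5}\ln m\,\sqrt{m_0/m}.$$

Since $(1+\eta)(1-2\eta/5)>1$, this is at most $\epsilon_1$ when $m$ is a large enough multiple of $m_0^{1+\eta}$, with the multiple depending only on $\eta$. Apply Theorem 11 and (2.1). ■

Note 1: Taking $\lambda=2$ instead gives $m=\tilde O(m_0)$. The number of labels is then $\tilde O(m_0^2\log(2r))$, and $1/\tau=(rm)^{O(\log m)}$.

Note 2: The argument also handles margin violations. Suppose that $g(S)\in B_S$ for all $S$, and that $fg\ge\gamma$ outside a set of mass $\epsilon$. Apply Theorem 10 to the loss that is zero on this set and equals the hinge loss elsewhere. By Markov's inequality, the resulting predictor has margin $\gamma/(2\theta m)$ outside a set of mass $\epsilon+2\theta/\gamma$.

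## 6 Separation Results

We first extend the kernel lower bound of Balcan et al. (2008, Theorems 15 and 16) to programs. A class has *SQ-dimension* at least $N$ if it contains $N$ functions whose pairwise correlations are at most $1/N^3$ in absolute value.

**Theorem 13** *Let $C$ have SQ-dimension at least $N$ with respect to $D$. Suppose that a program of size $r$ on $m\ge100$ points is $(1/2,\gamma)$-good for all $f\in C$.*

1. *If $\kappa\le m^{-c}$, where $0<c\le1/2$ and $m$ exceeds a constant depending only on $c$, then $rm\ge N^{c/42}$.*
2. *If $\kappa\le1/(5600\ln m)$, then $\log(rm)\log m=\Omega(\log N)$.*

**Proof:** Take $\lambda=m^{c/2}$ in the first case and $\lambda=2$ in the second. In both cases $\theta/\gamma\le1/4$. Inequality (5.2) holds for every $D$, and it gives $\langle f,g_f\rangle\ge\gamma/(4\theta m)\ge1/m$. Thus each $f\in C$ has correlation at least $1/m$ with some $u\in H$.

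The Gram matrix of the $N$ nearly uncorrelated functions has norm at most 2. Summing over these functions, we get $\sum_f\langle f,u\rangle^2\le2$ for each $u\in H$. Hence

$$N\le2m^2|H|\le4m^2M\le(rm)^{3+20\log_\lambda m},$$

which gives both statements. ■

For example, under the uniform distribution on $\{0,1\}^n$, a program with $\kappa\le m^{-\Omega(1)}$ needs $rm=2^{\Omega(n)}$ for parities. For decision trees of size $n$ it needs $rm=n^{\Omega(\log n)}$. These bounds hold however many examples are used and however the program is tailored to them.

Next we show that the squaring of the label bound in Corollary 12 is necessary. The program below is the max-norm ball of Srebro and Shraibman (2005). Dudeja and Hsu (2021) found a related quadratic gap for statistical queries in tensor PCA.

**Theorem 14** *Let $D$ be uniform on $X=[d]\times[d]\times Z$, for any finite nonempty set $Z$. Let $C$ consist of the functions $f(i,j,z)=u_iw_j$ with $u,w\in\{-1,1\}^d$. For every $m$, there is a program of size $2d$ with $\mathcal R\le3\sqrt{d/m}$ that is $(0,1)$-good for all $f\in C$. Every similarity function that is $(\epsilon,\gamma,\tau)$-good in hinge loss for all $f\in C$ satisfies*

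$$(1-\epsilon)\gamma\le\frac{e\ln(e/\tau)}d.$$

**Proof:** Let the program allow the scores $(i,j,z)\mapsto Y_{i,d+j}$, where $Y\succeq0$ has order $2d$ and unit diagonal. These scores include $C$. By Grothendieck's inequality, $h_S$ is at most $1.8$ times the support function of $C$ on $S$. The standard bound for a finite class then gives $\mathcal R\le1.8\sqrt{2\ln(4^d)/m}\le3\sqrt{d/m}$.

Now let $K$ be good for $f$, with $\epsilon<1$. Then

$$(1-\epsilon)\gamma\le\langle f,g\rangle\le\mathbf E_{x'}\big[\,|\langle f,K(\cdot,x')\rangle|\ \big|\ R(x')\big].$$

Jensen's inequality and $\Pr[R(x')]\ge\tau$ give, for $p\ge2$,

$$\tau\,((1-\epsilon)\gamma)^p\le\mathbf E_{x'}|\langle f,K(\cdot,x')\rangle|^p.\tag{6.1}$$

For fixed $x'$, the correlation is a bilinear form in $(u,w)$ whose $d^2$ coefficients have absolute value at most $d^{-2}$. For uniform $(u,w)$, its $L_p$ norm is at most $(p-1)/d$ by (2.2). Average (6.1) over $(u,w)$ and take $p=2+\ln(1/\tau)$. ■

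Thus when $1/\tau$ is polynomial, or even quasi-polynomial, the label bound (2.1) is $\tilde\Omega(d^2)$, while the program needs $O(d)$ labels. A large set $Z$ makes $D$ as unconcentrated as we like.

Finally, we show that the size of the dictionary must depend on the rate of convergence. We do so by turning the bucketing algorithm of Blum, Kalai and Wasserman (2003) into a program.

**Theorem 15** *For every integer $2\le a\le\frac12\log_2n$, there is a program that is $(0,1)$-good for all parities on $\{0,1\}^n$ and satisfies*

$$rm=2^{O(n/a)},\qquad\mathcal R\le4\cdot2^{-n/(a^22^a)}.$$

**Proof:** Put $\ell=\lceil n/a\rceil$, $s=2^{\lceil n/a^2\rceil+2}$ and $m=s2^\ell(2s)^a$. Pad the examples with zeros to length $a\ell$. We build lists $I_0,\dots,I_a$ of subsets of $[m]$ with the following properties:

- $I_j$ has at least $m$ entries, each of cardinality $2^j$.
- Each index lies in at most $s^j$ entries of $I_j$.
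- For $T\in I_j$, the vector $\bigoplus_{i\in T}x_i$ vanishes on its first $j\ell$ coordinates.

Let $I_0$ consist of the singletons. Given $I_j$ with $j<a$, sort its entries into $2^\ell$ buckets by the next $\ell$ coordinates of their sums. From each bucket, repeatedly remove groups of $s$ pairwise disjoint entries. An entry meets at most $(2s)^j$ entries, so this is possible while the bucket has at least $s(2s)^j$ entries. At most $2^\ell(2s)^a=m/s$ entries are left over in all. Let $I_{j+1}$ list the unions of unordered pairs within a group. It has at least $(1-1/s)(s-1)|I_j|/2\ge|I_j|$ entries, and the other properties are immediate.

The program has a variable $y_T\in[-1,1]$ for each entry of each list, and requires $y_T=1$ on $I_a$. For each group it also requires

$$\begin{pmatrix}1&y^\top\\y&Y\end{pmatrix}\succeq0,$$

where $y$ lists the variables of the group, and $Y$ has unit diagonal and off-diagonal entries $y_{T\cup T'}$. The set $B_S$ is the projection onto the variables of $I_0$. A parity $f$ satisfies all the constraints with $y_T=\prod_{i\in T}f(x_i)$. The size is at most $4(a+1)ms^a=2^{O(n/a)}$.

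For a feasible point, let $\nu_j$ be the average of $\sigma_Ty_T$ over $I_j$. Suppose that the average over one group is $\nu$. Since $Y\succeq yy^\top$, the average over the pairs in that group is at least $(s\nu^2-1)/(s-1)\ge\nu^2-2/s$. We apply Jensen's inequality across groups, allowing $1/s$ for the leftover entries, and obtain

$$\nu_j^2\le|\nu_{j+1}|+3/s.$$

Let $e_j=\mathbf E_\sigma\max|\nu_j|$, with the maximum taken over feasible points. Then $e_j\le\sqrt{e_{j+1}+3/s}$. The quantity $\nu_a$ depends only on $\sigma$, and each entry of $I_a$ equals at most $s^a$ entries. Hence $e_a^2\le s^a/m\le1/s^2$. Downward induction gives $e_j\le4s^{-2^{j-a}}$ for every sample, and the case $j=0$ bounds $\mathcal R$. ■

With $a=\lfloor\frac12\log_2n\rfloor$, this program has $rm=2^{O(n/\log n)}$ and a vanishing estimation term. In contrast, under the uniform distribution, (6.1) with $p=2$ and Parseval's identity show that every similarity function for parities has $1/(\tau\gamma^2)\ge(1-\epsilon)^22^n$. So no polynomial simulation holds for all rates. Taking $a$ to be a large constant shows that the exponent in the first part of Theorem 13 must tend to zero with $c$.

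## 7 Relation between kernels and convex programs

Consider a sequence of classes $C_n$ and distributions $D_n$, for $n\ge2$. Call it *learnable by small programs* if there is a constant $a$ with the following property. For all $n$ and $\epsilon\in(0,1)$, there are a margin $\gamma$ and a program with $r,m\le(n/\epsilon)^a$ that is $(\epsilon,\gamma)$-good for all $f\in C_n$ and has $\kappa\le\epsilon$.

**Theorem 16** *A sequence $(C_n,D_n)$ is learnable by small programs if and only if, for all $n$ and $\epsilon$, some kernel is $(\epsilon,1/\mathrm{poly}(n/\epsilon))$-good in hinge loss for all $f\in C_n$.*

**Proof:** The unit ball of an $(\epsilon,\gamma)$-good kernel on $\lceil4/(\gamma\epsilon)^2\rceil$ points is a program of the required kind.

Conversely, take the program for accuracy $\delta=c_a(\epsilon/n)^4$, where $c_a$ is a small constant depending on $a$, and put $\lambda=\delta^{-1/2}$. We have $\delta^{-2}\le m\le\delta^{-2a}$. Hence $m\ge100$, $2\le\lambda\le m$ and $\log_\lambda m\le4a$, so $M$ is polynomial in $n/\epsilon$. Moreover,

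$$\delta+\theta/\gamma\le\delta+1400a\sqrt\delta\,\ln(1/\delta)\le\epsilon.$$

Use the feature map $\phi(x)=(u(x))_{u\in H}/\sqrt{|H|}$. The coefficient vector of $g_f$ has Euclidean norm at most 1. By (5.2), this kernel has hinge loss at most $\epsilon$ at margin $\gamma/(\theta m\sqrt{|H|})\ge1/(m\sqrt{2M})$. ■

The dictionary in this proof is chosen with full knowledge of $D$. We now show that a good kernel can instead be computed from unlabeled examples.

Call a description $(\mathcal L,\pi)$ *centered* if $I\in\mathcal L$ and every feasible $Y$ has trace at most $r$. A bounded, strictly feasible description becomes centered when its analytic center is rescaled to the identity. We count as one step a call that returns a centered description of $B_S$, and likewise a call to a deterministic solver that returns optimal primal and dual solutions of a semidefinite program.

**Theorem 17** *Consider a program given by centered descriptions. An unlabeled sample $S$ and a random seed $\omega$ determine a feature $\Phi_{S,\omega}:X\to[-1,1]$ with the following properties.*

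1. *It can be evaluated in $\mathrm{poly}(M)$ steps, with solver calls of size $\mathrm{poly}(M)$ and no further knowledge of $D$.*
2. *For every $D$, the kernel $K_D(x,x')=\mathbf E_{S\sim D^m,\omega}[\Phi_{S,\omega}(x)\Phi_{S,\omega}(x')]$ is $(\epsilon+\theta/\gamma,\ \gamma\rho/M)$-good in hinge loss for every target for which the program is $(\epsilon,\gamma)$-good under $D$.*

**Proof:** Fix $S$. An optimal dual matrix $A'(z)\succeq0$ satisfies $h_S(z)-z\cdot\pi(Y)/m=\operatorname{tr}(A'(z)Y)$ on $\mathcal L$. Taking $Y=I$ gives $\operatorname{tr}A'(z)\le2$. Thus the matrices $A(z)=A'(z)/2$ and $2Y$ are as in Lemma 5, and one solver call computes $h_S(z)$ and $A(z)$.

The seed contains the program's own seed and $\mathrm{poly}(M)$ random sign vectors. Use these vectors to estimate the Fourier coefficients of $(U_\rho h_S)^{\le2t}$ and of $P=(U_\rho A)^{\le2t}$, and call the resulting polynomials $\tilde h$ and $\tilde P$. By Hoeffding's inequality, except with probability $1/(m(M+1))$, both estimates are within $\zeta=1/(10rm)$ at every vertex of the cube.

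Next find the $\tilde Q$ that minimizes $\|\tilde P-\tilde Q\|_2$ among products $GG^\top$ with $\deg G\le t$. This is a semidefinite program in the Gram matrix of the coefficients of $G$. Put

$$\tilde q=\tilde h+1/m+mr^2|\tilde P-\tilde Q|^2,$$

and for $T\in\mathcal T$ let $c_S(T)$ be the Fourier coefficient of $\tilde q$ at $T$, clipped to $[-1,1]$.

Suppose that the estimates are accurate. Lemma 7 gives $\|\tilde P-\tilde Q\|_2\le2\zeta$, so the last term of $\tilde q$ has mean at most $1/(25m)$. This term is nonnegative, so its Fourier coefficients obey the same bound. The nonconstant coefficients of $\tilde h$ are at most $\rho+\zeta$ in absolute value, so no clipping occurs. The argument of (4.4) gives $\rho h_S\le\tilde q+(2r+1)\zeta$. Hence for all $z\in[-1,1]^m$,

$$\rho h_S(z)\le\mathbf E_\sigma[h_S(\sigma)]+\frac2m+\sum_{T\in\mathcal T}c_S(T)z_T.\tag{7.1}$$

If the estimates are inaccurate, (7.1) fails by at most $M+1$.

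The seed also contains a uniform $T\in\mathcal T$. Define $\Phi_{S,\omega}(x)=c_{S'}(T)$, where $S'$ is $S$ with the point of index $\min T$ replaced by $x$. Substitute $z=v(S)$ in (7.1) and take expectations, integrating first over $x_{\min T}$ in the term for $T$. This gives

$$\rho W(v)\le\mathcal R+\frac3m+|\mathcal T|\;\mathbf E\,|\langle v,\Phi_{S,\omega}\rangle|\le\rho\theta+M\big(\mathbf E\langle v,\Phi_{S,\omega}\rangle^2\big)^{1/2}.$$

The final square root is the maximum of $\langle v,g\rangle$ over the unit ball of $K_D$. Apply Lemma 9 to the ball of radius $M/\rho$ and the hinge loss. ■

## 8 Conclusions

For a fixed distribution, good similarity functions capture everything that semidefinite programs can learn with polynomial Rademacher guarantees. A broader notion of goodness whose learning rule is such a program can reduce the labeled sample bound to roughly its square root, and Theorem 14 shows that this can happen. It cannot make a new class learnable with polynomial resources.

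These results have three limits. They concern programs in which the labels enter through the loss and generalization is controlled by Rademacher complexity, so they do not address methods such as Gaussian elimination. They give no information when the estimation term exceeds about $1/\log m$. Also, the similarity function of Theorem 11 is only shown to exist, whereas the kernel of Theorem 17 can be computed.

It would be interesting to find the right exponent for slowly converging programs. For parities with $\kappa=m^{-c}$, the least value of $rm$ lies between $2^{\Omega(cn)}$ and $2^{O(n/\log(1/c))}$. We do not know whether the construction of Theorem 15 is optimal among all semidefinite programs.

## A Factorizations of Small Programs

**Proof:** ***(of Lemma 5)*** Choose a feasible matrix $Y_0$ of maximum rank. The range of every feasible matrix lies in the range of $Y_0$, since otherwise their average would have larger rank. Restricting to this range gives a strictly feasible description of $B$ of order at most $r$. If the range is zero, then $B$ is a single point and all the matrices in the lemma can be taken to be zero.

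For each $z$, the value $h(z)$ is finite. By semidefinite duality under strict feasibility, there is a matrix $A(z)\succeq0$ with

$$h(z)-z\cdot\pi(Y)/m=\operatorname{tr}(A(z)Y)$$

for every feasible $Y$. For each $y\in B$, choose a feasible $Y_y$ with $\pi(Y_y)=y$. This gives (4.1), whose left side lies in $[0,2]$.

It remains to rescale. Compress all the matrices to the sum of the ranges of the $A(z)$, which preserves (4.1). If this space is zero, we may again take all the matrices to be zero. Otherwise, let $A_0\succ0$ maximize the determinant over the convex hull of the $A(z)$. Replace $A(z)$ by $A_0^{-1/2}A(z)A_0^{-1/2}$ and $Y_y$ by $A_0^{1/2}Y_yA_0^{1/2}$.

The identity is now a convex combination of the $A(z)$, so $\operatorname{tr}Y_y\le2$. It also maximizes the determinant, so first-order optimality gives $\operatorname{tr}(A(z)-I)\le0$, and hence $A(z)\preceq rI$. Divide each $A(z)$ by $r$, multiply each $Y_y$ by $r$, and pad with zeros to order $r$. ■
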